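# Reciprocal Agglomerative Clustering on Random Dissimilarities: Humps and a Sharp $\log^2 n$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Reciprocal Agglomerative Clustering (RAC) computes an exact agglomerative hierarchy by merging all reciprocal nearest neighbors in each round. On real data, the number of merges per round has been seen to collapse and then recover. We show that RAC produces such humps on data with no structure at all, and we determine their cost. For complete linkage on $n$ points with i.i.d. dissimilarities, the dendrogram has height $(1+o(1))\log_2 n$, yet RAC takes $(\kappa+o(1))\ln^2 n$ rounds, for an explicit constant $\kappa\approx 0.783$. The number of clusters follows a staircase. It halves in a short burst, and then stalls for $\Theta(\log n)$ rounds in which only a polynomially small fraction of the clusters merge.

## 1 Introduction

Hierarchical Agglomerative Clustering (HAC) builds a hierarchy through $n-1$ successive merges. Sumengen et al. (2021) scaled it to a billion points with Reciprocal Agglomerative Clustering (RAC), which performs the same merges in parallel rounds. The benefit depends on how many rounds are needed.

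Their analysis equates the number of rounds with the dendrogram height for stable trees, and treats two random models of single linkage. It also gives a worst-case input for average linkage on which the rounds far exceed the height. Their improved runtime bounds assume that a constant fraction of the clusters merge in each round. Their large experiments, however, use complete linkage, and their plots for the SIFT datasets show a *hump*: the number of merges per round passes through a bottleneck and then rises again. They leave this unexplained. We ask whether a hump requires structure in the data, and how many rounds such bottlenecks cost.

Later work has not, to our knowledge, addressed this. ParChain (Yu et al., 2021) uses the same rounds and has an $O(n^3)$ worst-case work bound. Polylogarithmic depth is known for approximate average linkage (Dhulipala et al., 2022) and for approximate centroid and Ward's linkage in low dimension (Bateni et al., 2025). Exact average linkage is in NC on paths but CC-hard on trees (Bateni et al., 2024). We know of no published asymptotics for the rounds of RAC with complete linkage on random dissimilarities.

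Section 2 describes the model, and Section 3 expresses the number of rounds as a longest path. In Section 4 we show that HAC proceeds in waves, each of which doubles almost every cluster (Theorem 3), and deduce that the dendrogram has height $\log_2n+O(\sqrt{\log n})$ (Theorem 4). Our main result (Theorem 5) is that RAC takes $(\kappa+o(1))\ln^2n$ rounds, where
$$\kappa=\frac1{4\gamma\ln2}\approx0.783,\qquad \gamma=\max_{\lambda>1}\frac1\lambda\ln\frac{\lambda(\lambda-1)}2\approx0.4606. \tag{1}$$
Finally, we locate the humps (Theorem 10). Thus, for almost every ranking of the pairs, the constant-fraction assumption fails and the rounds exceed the height by an unbounded factor.

## 2 Hierarchical Agglomerative Clustering on Random Dissimilarities

The $\binom n2$ dissimilarities are i.i.d. with any continuous distribution. This is the classical null model of cluster analysis (Ling, 1973; Baker and Hubert, 1976). It is also the randomly ranked graph of Sumengen et al., with the graph taken to be complete.

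Complete linkage depends only on the ranking of the pairs. We may therefore replace the dissimilarities by i.i.d. *similarities* $X_{ij}$, exponential with mean 1, and put
$$S(A,B)=\min_{i\in A,\,j\in B}X_{ij}.$$
HAC repeatedly merges the two live clusters with the largest $S$. A merge $v=\{A,B\}$ *consumes* $A$ and $B$, *creates* $A\cup B$, and has *level* $\tau_v=S(A,B)$. Levels decrease as HAC runs. The *parent* of $v$ is the merge that consumes $A\cup B$. The *history* is the list of merges made so far, with their levels. "With high probability" means with probability tending to 1 as $n\to\infty$.

The first wave of merges resembles random greedy matching. Its parallel depth was bounded by Blelloch et al. (2012) and shown to be $O(\log n)$ by Fischer and Noever (2018), whose idea of counting dependency paths we use. Ahlberg et al. (2024) study the mean-field version of this matching through descending paths. We also borrow the use of branching random walks to find height constants (Devroye, 1986) and of differential equations to track random processes (Wormald, 1995). The new difficulty is that the leftovers of each wave feed into the next, so errors and dependencies must be controlled over $\log_2n$ scales.

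## 3 Reciprocal Agglomerative Clustering

In each round, RAC merges every pair of clusters that are each other's nearest neighbors (see also Murtagh, 1983). It performs exactly the merges of HAC (Sumengen et al., 2021, Theorem 1). Let $\rho(v)$ be the round in which it performs $v$.

Write $w\to v$ in either of two cases:

- $v$ is the parent of $w$.
- $w$ *blocks* $v$. This means that $w$ consumes a cluster $C$ disjoint from both clusters of $v$, and $S(A,C)>\tau_v$ for a cluster $A$ consumed by $v$.

A *chain* is a directed path for this relation.

**Lemma 1.** *If $w$ blocks $v$ through $(A,C)$, then $\tau_v<S(A,C)<\tau_w$. The round $\rho(v)$ is the largest number of merges in a chain ending at $v$.*

*Proof.* Until $C$ is consumed, some live cluster $C'\subseteq C$ has $S(A,C')\ge S(A,C)>\tau_v$. So $w$ precedes $v$ in both HAC and RAC. Just before HAC performs $w$, some live $A'\subseteq A$ is not the partner of $C$, so $S(A,C)\le S(A',C)<\tau_w$.

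Conversely, once RAC has performed every $w\to v$, both clusters of $v$ exist and neither prefers another live cluster. They merge in the next round. ∎

## 4 Theoretical Results

We first describe the dendrogram and bound its height. We then count the rounds and locate the humps.

### 4.1 Waves

Put $m_k=n/2^k$, $L_k=\ln m_k$ and $T_k=1.6L_k/4^k$. *Wave $k$* consists of the levels in $(T_{k+1},T_k]$. Within a wave we drop the index from $m$ and $L$, and describe a level $\tau$ by
$$t=4^k\tau,\qquad y=t/L,\qquad p=e^{-t}=m^{-y},\qquad \bar y=\min(1,\max(y,\tfrac12)).$$
Thus $t$ decreases from $1.6L$ to $t_{\rm end}=0.4(L-\ln2)$. The *size* of a cluster $A$ is $u=|A|/2^k$.

We fix a sufficiently small $\varepsilon\in(0,10^{-3}]$. Constants in $O(\cdot)$ are absolute unless stated otherwise. Within a wave, $o(1)$ refers to $m\to\infty$ with $\varepsilon$ fixed, uniformly in $n$ and $k$.

Merges above $T_0$ are called *initial*. In expectation, at most $n^{0.4}$ pairs have $X_{ij}>T_0$, and there are at most $n^{-0.2}$ intersections between such pairs. So we may assume that the initial merges are at most $n^{0.42}$ disjoint merges of singletons, all made in round 1.

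**Lemma 2.** *Suppose that so far, in each wave $j\le k$, all sizes have been in $(0.6,14]$ in the units of that wave. Given the history, the similarities of the live pairs are independent. Let $A,B$ be live in wave $k$, and let $\zeta$ be the product of their sizes.*

*(a) They merge at rate at most $(1+o(1))\zeta e^{-\zeta t}$ per unit of $t$. This is an asymptotic equality if both are* old, *meaning that each is a singleton or was created at a level at least $1.1$ times the current one.*

*(b) At the start of the wave, $4^kS(A,B)$ has conditional density $(1+o(1))\zeta e^{-\zeta t}$ on $[0,1.4L]$.*

*Proof.* A merge at level $\tau$ conditions all other similarities to lie below $\tau$, and then takes minima of disjoint pairs of them. Both operations preserve independence. The first replaces a survival function $G$ by $(G-G(\tau))/(1-G(\tau))$ on $[0,\tau)$. In a run of such truncations, only the last matters. The second operation multiplies two survival functions.

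Let $G$ be the conditional survival function of $S(A,B)$ when the younger cluster is created. Put $a=|A|$, $b=|B|$, $g=-G'$ and $r=g/G$. For two singletons $r=1$, and products add the functions $r$. Truncation at $\tau$ multiplies $r(\sigma)$ by $(1-G(\tau)/G(\sigma))^{-1}$ and $g$ by $(1-G(\tau))^{-1}$. Hence $r\ge ab$, and so $G(\tau)/G(\sigma)\le e^{-ab(\tau-\sigma)}$. Induction gives
$$r(\sigma)\le ab\,\Pi(\sigma),\qquad g(\sigma)\le ab\,e^{-ab\sigma}\Pi(0),$$
where
$$\Pi(\sigma)=\max_{i\in A,\,i'\in B}\prod\bigl(1-e^{-a'b'(\tau-\sigma)}\bigr)^{-1}.$$
The product is over past merges that changed the cluster of $i$ or of $i'$. Here $\tau$ is the level of the merge, and $a',b'$ are the cardinalities of those two clusters just before it.

A point takes part in at most 23 merges per wave. A factor from wave $j$ has $a'b'\tau\ge0.14L_j$, and initial merges contribute at most two negligible factors. So if $\sigma\le\tau/1.1$ in every factor, then
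$$\Pi(\sigma)=1+O\Bigl(\sum_{j\le k}m_j^{-0.01}\Bigr)=1+O(m^{-0.01}).$$
Taking $\sigma=0$ gives the upper bound on $g$. For old clusters, $g(\sigma)\ge ab\exp(-ab\sigma\Pi(\sigma))$ matches it, because $ab\sigma=O(L)$. The merge rate and the conditional density are obtained by dividing $g$ by the value of $1-G$ at the current level, which is $1-o(1)$. ∎

The lemma suggests the following picture. The $m$ clusters of size 1 start to pair off at $y=1$, after which about $m^y$ remain. The last $\sqrt m$ are absorbed by doubled clusters at $y=1/2$. Most doubled clusters do not pair off until $y=1/4$, in the next wave. Each prefers one of the late survivors to its eventual partner, so RAC must wait for those survivors.

To make this precise, call a cluster *regular* if $|u-1|\le L^{-2}$, *big* if $u\ge2-2L^{-2}$, and *odd* otherwise. An odd cluster with $0.7<u<1$ is *light*. We classify merges as follows.

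- A *pairing* merges two regular clusters. It is *clean* if the cluster it creates survives the wave.
- An *absorption* merges a regular cluster with a big one.
- Any other merge is *sporadic*, unless it joins a light cluster to a light or regular one at $y\ge0.6$.

A merge $w$ and its parent $v$ form a *tight pair* if $\tau_w\le1.03\tau_v$.

Finally, $A$ has *class* $j$ if $0.7\cdot2^j<|A|\le1.4\cdot2^j$. Its *excess* is then $(|A|-2^j)_+$ and its *deficit* is $(2^j-|A|)_+$.

**Theorem 3.** *There is an absolute constant $K$ such that, with high probability, every wave with $m\ge\ln\ln n$ has the following properties.*

**(W1)** *Every live cluster has size between $(1-\varepsilon)\bar y/y$ and $14$. At the start, all but $O(m^{0.6})$ clusters are regular.*

**(W2)** *The wave contains at most $\sqrt mL^4$ odd clusters, $\sqrt mL$ absorptions, $m^{0.44}$ sporadic merges and $2m^{0.44}$ tight pairs. At most $m^{0.42}$ merges join different classes into a cluster with positive excess.*

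**(W3)** *The number of pairings and absorptions in $[t,t+1/L]$ is at most $Ke^t/L$, and at most $(\frac12+o(1))e^t/L$ if $y\ge\frac12+\varepsilon$. There are none with $y\le\frac12-\varepsilon$, and $O(m^{1-\varepsilon})$ with $y\ge1+\varepsilon$. For $\frac12+\varepsilon\le y\le1-\varepsilon$, the interval $[t,t+1/L]$ contains $(\frac12+o(1))e^t/L$ clean pairings.*

**(W4)** *Each cluster merges with clusters of lower class at total rate at most $m^{-0.1}$.*

*[The proof is given in the supplementary material.]*

### 4.2 Height of the dendrogram

**Theorem 4.** *With high probability, the dendrogram has height $\log_2n+O(\sqrt{\log n})$.*

*Proof.* Every binary tree with $n$ leaves has height at least $\log_2n$. For the upper bound, follow the cluster of one point. Its class starts at 0, never decreases, and ends below $\log_2n+1$. It increases at every merge unless the partner has lower class.

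In the waves with $L\ge\sqrt{\ln n}$, (W4) bounds the integrated rate of merges with a lower class by $\mu=e^{-0.09\sqrt{\ln n}}$. The probability of $j$ such merges while (W4) holds is at most $\mu^j$. For $j=\lceil25\sqrt{\ln n}\rceil$ this is below $n^{-2}$, so we may take a union bound over the points.

Theorem 3 covers $O(\sqrt{\log n})$ further waves, each contributing at most 23 merges. After them, only $O(\ln\ln n)$ clusters remain. ∎

### 4.3 Number of rounds

**Theorem 5.** *Let $R_n$ be the number of rounds of RAC with complete linkage on $n$ points with i.i.d. continuous dissimilarities. Then $R_n/\ln^2n\to\kappa$ in probability.*

We show that wave $k$ contributes about $L_k/(2\gamma)$ rounds.

#### 4.3.1 Lower bound

We use the following theorem of Kingman (1975). In a branching random walk, let the children of each particle have positive displacements $d_i$, and put $\phi(\lambda)=E\sum_ie^{-\lambda d_i}$. Suppose that $1<\phi(\lambda)<\infty$ for some $\lambda>0$. Then, almost surely on survival, the least position in generation $j$, divided by $j$, tends to $\inf\{a:\inf_\lambda e^{\lambda a}\phi(\lambda)\ge1\}$.

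Our displacements form a Poisson process of intensity $2(e^x-1)\,dx$ on $(0,\infty)$. Then
$$\phi(\lambda)=\int_0^\infty2(e^x-1)e^{-\lambda x}\,dx=\frac2{\lambda(\lambda-1)}\qquad(\lambda>1),\tag{2}$$
and the limit is the constant $\gamma$ of (1).

**Lemma 6.** *With high probability, the following holds for every $k$ with $m_k\ge\ln n$. If a merge $v$ of wave $k+1$ consumes a regular cluster at $y\le1+\varepsilon$, then*
$$\rho(v)\ge\frac{1/2-3\varepsilon}{\gamma+\varepsilon}\sum_{j\le k}L_j.$$

*Proof.* Condition on a history up to the end of wave $k$ that satisfies Theorem 3. Call the clusters live at the start of the wave *atoms*, and those live at its end *final*. Group the similarities between atoms by the pair of final clusters that they join.

The history of the wave imposes a separate constraint on each group, namely that the group caused no merge. So the groups remain independent. An event that implies the constraint of its group has at least the probability given by Lemma 2(b).

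*Edges.* Let $v,w$ be clean pairings with $t_v<t_w\le L$. Suppose that one of the four similarities between their atoms, multiplied by $4^k$, lies in $(t_v,t_w)$, and the other three lie below $t_{\rm end}$. Then the constraint holds and $w$ blocks $v$. Thus, independently over such pairs,
$$P[w\to v]\ge(4-o(1))(e^{-t_v}-e^{-t_w}).\tag{3}$$

*Seeds.* Fix a final cluster $Q$ that is regular in wave $k+1$, and discard the pairing that created it, if there is one. Call a clean pairing $\{C,D\}$ with $t-(\frac12+\varepsilon)L\in[0,1]$ a *seed* if $4^kS(Q,C)>(1+\varepsilon)L/4$, where $C$ is a designated one of its atoms.

The cluster $Q$ has at most three atoms $Q_i$, of total size $2+O(L^{-2})$. For a seed it suffices that every $4^kS(Q_i,C)$ lies in $((1+\varepsilon)L/4,t_{\rm end})$ and every $4^kS(Q_i,D)$ lies below $t_{\rm end}$. This implies the constraint, and has probability at least $(1-o(1))m^{-(1+\varepsilon)/2}$. By (W3) there are $\Omega(m^{1/2+\varepsilon})$ independent candidates. So we find $\lceil m^{\varepsilon/3}\rceil$ seeds, except with probability $\exp(-m^{\varepsilon/3})$. The seeds are independent of the edges in (3).

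*Exploration.* Apply Kingman's theorem to two children of the root. It gives constants $j\ge100$ and $M$ such that the following has probability above $0.9$. Generation $j$ has two particles at positions below $(\gamma+\varepsilon)j$, and generations 1 to $j$ have at most $M$ such particles in total.

A *trial* from a clean pairing exposes its predecessors under $\to$ among the unused clean pairings, breadth first. It goes to depth $j$, allows $t$ to increase by less than $(\gamma+\varepsilon)j$ in total, and aborts if it finds more than $M$ pairings. It succeeds if it finds two pairings at depth $j$.

Thin the edges so that (3) is an equality. Suppose that at most $m^{0.4}$ pairings have been used and that the trial stays within $y\le1-\varepsilon$. By (W3), the increments $t_w-t_v$ at each exposure converge, uniformly, to the Poisson process of (2). So a trial succeeds with conditional probability at least $0.8$.

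Start with a trial from a seed. After each success, run trials from both endpoints, up to $\lceil(\frac12-3\varepsilon)L/((\gamma+\varepsilon)j)\rceil$ trials deep. This stays within $y\le1-\varepsilon$ and uses at most $m^{0.1}$ pairings. A Galton–Watson process with two children with probability $0.8$, and otherwise none, survives with probability $3/4$. So each seed in turn reaches full depth with conditional probability at least $3/4$.

Take a union bound over $Q$ and $k$. With high probability, every $Q$ has a seed $w$ that ends a chain of at least $(\frac12-3\varepsilon)L/(\gamma+\varepsilon)$ pairings of wave $k$, all with $y\le1-\varepsilon$.

If $v$ consumes $Q$ at $y\le1+\varepsilon$ in wave $k+1$, then $\tau_v<S(Q,C)$. So $w$ either blocks $v$ or is a descendant of $v$, and in both cases $\rho(v)>\rho(w)$. The first merge of the chain consumes a regular cluster of wave $k$ at $y\le1+\varepsilon$, so the lemma follows by induction. ∎

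#### 4.3.2 Upper bound

To match the constant, we count chains across all waves at once. Let $\mathcal T$ consist of the full history together with, for each merge, the pair of points that attains its level. Fix $\mathcal T$ satisfying Theorem 3. We consider chains of non-initial merges in waves with $m\ge\ln n$.

A *bunch* is a connected component of the graph on merges whose edges are the tight pairs. A point takes part in at most 23 merges per wave, and $1.03^{24}<4$. So a bunch lies within two consecutive waves, counting the initial merges as a wave, and has $O(1)$ members.

A merge is *standard* if it is a pairing or absorption that is alone in its bunch. Otherwise it is *rare*. If a tight pair crosses a wave boundary, its earlier merge is initial or has $y\le0.42$, and in the latter case it is sporadic. Hence (W2) gives
$$\text{each wave has }O(\sqrt mL^4)\text{ rare merges, of which }O(m^{0.44})\text{ have }y<0.6.\tag{4}$$

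We list a chain backwards. A *step* goes from the last listed merge $v$ to a candidate predecessor $w$ with $\tau_w>\tau_v$. It is either a *child step*, or a *blocking step* labeled by one of at most four pairs $(A,C)$. A blocking step requires all entries $X_{ij}$ of the rectangle $A\times C$ to exceed the *threshold* $\tau_v$.

For a blocking step, let $\theta$ be the maximum of the level at which $A$ and $C$ enter a common cluster and the thresholds of previously listed steps whose rectangles meet $A\times C$. Note that $\theta<\tau_v$.

**Lemma 7.** *Let $a=|A|$ and $c=|C|$. Given $\mathcal T$ and the requirements of the previous steps, a blocking step has probability at most*
$$\pi=\frac{e^{-ac\tau_v}-e^{-ac\tau_w}}{e^{-ac\theta}-e^{-ac\tau_w}}\le e^{-ac(\tau_v-\theta)}.$$

*Proof.* Given $\mathcal T$, the entries that it does not specify are i.i.d. exponentials subject to two kinds of constraint. Each entry exceeds the level at which its two points enter a common cluster. At each merge, every other live pair has similarity below the level of that merge. The previous steps add further lower bounds.

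If $A\times C$ contains a specified entry, the probability is zero. Otherwise condition also on $S(A,C)>\theta$, which can only increase the probability. All lower bounds on entries of $A\times C$ are now satisfied.

Fix the entries outside the rectangle and the differences $X_{ij}-S(A,C)$ inside it. Without the remaining constraints, $S(A,C)-\theta$ would be exponential with rate $ac$. These constraints are preserved when entries decrease, so they amount to $S(A,C)<b$ for some $b$. Moreover $b\le\tau_w$, by the argument of Lemma 1. The probability of exceeding $\tau_v$ increases with $b$, and equals $\pi$ at $b=\tau_w$. ∎

Put $\pi=1$ for child steps. Let $\lambda$ attain the maximum in (1), so that $\lambda>2$. Fix $\Lambda>\lambda$ with $4K/(\Lambda-1)\le\phi(\lambda)$.

We define a continuous potential $\Phi$, starting from 0 at $T_0$. In each wave, per unit decrease of $t$, it grows at rate
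$$\Lambda\ \text{ for }y\in[\tfrac12-\varepsilon,\tfrac12+2\varepsilon],\qquad\lambda\ \text{ for }y\in(\tfrac12+2\varepsilon,1+\varepsilon],\qquad0\ \text{ otherwise.}$$
A wave therefore adds $(\lambda/2+O(\varepsilon))L$. The *weight* of a step is $\pi e^{\Phi(w)-\Phi(v)}$.

A step is *short* if it stays in one wave and $\tau_w\le1.01\tau_v$. There are three types of step:

- Type I: short, with $v$ and $w$ standard.
- Type II: short, with $w$ rare and no listed merge in the bunch of $w$.
- Type III: all others.

**Lemma 8.** *Suppose that the last listed merge $v$ lies in wave $k$. Then the possible next steps satisfy the following.*

*(i) Those of type I have total weight at most $\phi(\lambda)+o(1)$.*

*(ii) Those of type II have total weight at most $m_k^{-0.001}$.*

*(iii) For each $j\le k$, all steps into wave $j$ have total weight at most $m_j^{2\varepsilon}$.*

*Proof.* Call a step into wave $k$ or $k-1$ *dependent* if it is a child step or has $\theta>T_k/L^2$.

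*Dependent steps.* Suppose that a previous rectangle meets $A\times C$. Clusters are nested or disjoint, and all listed merges have level at most $\tau_v$. So one side of that rectangle contains $A$, and the other strictly contains $C$. That previous step therefore joins $v$, or an ancestor of $v$, to an ancestor of $w$. Both of its merges have level at least its threshold.

The level $T_k/L^2$ is reached within $\log_2L+1$ further waves, all covered by Theorem 3. By then $v$ has $O(\log L)$ ancestors and all clusters have size $O(L)$. In a dependent step, $w$ is a descendant of $v$, of one of these ancestors, or of a chain neighbor of one of these merges with level above $T_k/L^2$. Each of these has $O(L)$ descendants in waves $k-1$ and $k$. So there are $O(L^2)$ dependent steps.

Now consider a short step that is a child step or has $\theta\ge\tau_v/1.01$. The same description gives a path in the dendrogram from $w$ to a listed merge, with all levels within a factor $1.01^2<1.03$. So the bunch of $w$ contains a listed merge, and the step has type III.

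Steps of types I and II thus have $\theta<\tau_v/1.01$. Since $ac\tau_v\ge0.14L$, Lemma 7 gives $\pi\le m^{-0.0013}$. Dependent steps therefore contribute $O(L^2m^{-0.0013})$ to (i) and (ii), and $O(L^2)$ to (iii).

Every other step into wave $k$ or $k-1$ has $ac\theta=o(1)$, and so
$$\pi\le(1+o(1))(e^{-ac\tau_v}-e^{-ac\tau_w}).\tag{5}$$

*Part (i).* Clusters consumed by standard merges have size at least $1-L^{-2}$, and $\zeta e^{-\zeta t}$ decreases in $\zeta$ in the relevant range. So (5), summed over labels, is at most $(4+o(1))(e^{-t_v}-e^{-t_w})$.

The $O(m^{1-\varepsilon})$ standard merges with $y_w>1+\varepsilon$ each have weight $O(1/m)$, and contribute $o(1)$. If $y_v\ge\frac12+\varepsilon$, then by (W3) the others contribute at most
$$(1+o(1))\int_0^\infty4e^{-t_v}(1-e^{-x})\cdot\tfrac12e^{t_v+x}\cdot e^{-\lambda x}\,dx=\phi(\lambda)+o(1).$$
Otherwise $|y_v-\frac12|<\varepsilon$, and the potential has slope $\Lambda$ for $x\le\varepsilon L$. The contribution is then at most $4K/(\Lambda-1)+o(1)$.

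*Parts (ii) and (iii).* Let $\omega$ be the minimum of 1 and the two sizes consumed by $w$. We measure $\omega$ and $y_w$ in the units of the wave of $w$. By (W1), the size $u$ of $A$ satisfies $uy_v\ge(1-\varepsilon)\bar y_v$. Since $\Phi$ has slope at least 1 on $\frac12\le y\le1$, (5) bounds the weight by a constant times
$$m^{\varepsilon-\bar y_v\omega-(\bar y_w-\bar y_v)}\qquad\text{if $w$ is in wave }k,$$
$$m^{\varepsilon-\bar y_v\omega/2-(1-\bar y_v)-(\bar y_w-1/2)}\qquad\text{if $w$ is in wave }k-1.$$
As $\omega\le1$, both expressions are at most $m^{\varepsilon-\bar y_w\omega}$.

By (W3), the sum of $m^{-\bar y_w\omega}$ over the standard merges of a wave is $O(L)$. For rare merges, (W1) gives $\bar y_w\omega\ge0.59$ when $y_w\ge0.6$, and $\bar y_w\omega\ge0.49$ always. By (4), their sum is $O(m^{-0.05})$. This proves (ii), and (iii) for $j\ge k-1$.

If $j\le k-2$, there are $O(m_j)$ steps into wave $j$. Each crosses all of wave $j+1$, and so has weight at most $m_{j+1}^{-\lambda/2}$. Their total weight is $O(1)$. ∎

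**Lemma 9.** *Let $z=(1-\varepsilon)/\phi(\lambda)$. For a merge $v$ in wave $k$ with $m_k\ge\ln n$,*
$$P[\rho(v)\ge\ell+2\mid\mathcal T]\le z^{-\ell}\exp\Bigl(\Phi(v)+O(\varepsilon)\sum_{j\le k}L_j\Bigr).$$

*Proof.* Give a step into wave $j$ a multiplier: $1$ for type I, $m_j^{0.0005}$ for type II, and $m_j^{-3\varepsilon}$ for type III. By Lemma 8, the sum of weight times multiplier over the next steps is at most $\phi(\lambda)+o(1)\le1/z$.

Let $D$ be the product of the multipliers along a chain. The potentials telescope and $\Phi\ge0$. Summing over labeled candidate chains with $\ell$ steps from $v$ therefore gives
$$\sum D\cdot P[\text{the chain is present}\mid\mathcal T]\le z^{-\ell}e^{\Phi(v)}.$$

It remains to bound $D$ from below. Only $O(1)$ non-short steps land in each wave. A short step of type III has a rare endpoint, and we charge the step to the bunch of that endpoint. Each bunch is charged $O(1)$ times, at a total cost of $m^{-O(\varepsilon)}$.

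If a charged bunch was first entered by a step of type II, the multiplier $m^{0.0005}$ covers this cost, since $\varepsilon$ is small. Otherwise the bunch contains $v$ or was first entered by a non-short step. There are $O(1)$ such bunches per wave. Hence $D\ge\exp(-O(\varepsilon)\sum_{j\le k}L_j)$.

A chain contains at most one initial merge, so Lemma 1 completes the proof. ∎

*Proof of Theorem 5.* Let $\Sigma$ be the sum of $L_k$ over the waves with $m_k\ge\ln n$. Then $\Sigma=(1+o(1))\ln^2n/(2\ln2)$.

Since $\ln z=\lambda\gamma-O(\varepsilon)$, Lemma 9 and a union bound over at most $n$ merges show that, with high probability, these waves finish within $(1/(2\gamma)+O(\varepsilon))\Sigma+O(\log n)$ rounds. Only $O(\log n)$ merges remain after them. Lemma 6 gives $R_n\ge(1/(2\gamma)-O(\varepsilon))\Sigma$, since merges of the kind it describes exist by (W1)–(W3). Let $\varepsilon\to0$. ∎

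### 4.4 Humps

**Theorem 10.** *For each fixed non-integer $x>0$ there is $\delta>0$ such that, with high probability, the number of clusters after $r=\lfloor x\ln n/(2\gamma)\rfloor$ rounds is*
$$n/2^{\lceil x\rceil}+O(n^{1-\delta}).$$

Thus, for each fixed $k\ge0$, a burst of $(1+o(1))n/2^{k+1}$ merges occurs within $o(\log n)$ rounds of round $k\ln n/(2\gamma)$. While $x$ ranges over any closed interval between consecutive integers, all the rounds together merge only a polynomially small fraction of the clusters.

*Proof.* Let $k=\lfloor x\rfloor$. We take $\varepsilon$ small in terms of $x$, and let constants depend on $x$. For large $n$, regular clusters in waves $k$ and $k+1$ have exactly $2^k$ and $2^{k+1}$ points respectively.

By (W1)–(W3), HAC has $m_k/2+O(n^{1-\varepsilon})$ clusters at $y=1-\varepsilon$ in wave $k$. Every earlier merge has $\Phi\le(k\lambda/2+O(\varepsilon))\ln n$, whereas $r\ln z=(x\lambda/2-O(\varepsilon))\ln n$. By Lemma 9 and Markov's inequality, RAC performs all but $n^{1-\delta}$ of these merges within $r$ rounds, for some $\delta\in(0,\varepsilon)$. This gives the upper bound.

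In wave $k+1$, there are $m_{k+1}-O(n^{1-\varepsilon})$ regular clusters that survive to $y=1+\varepsilon$. Since $x<k+1$, Lemma 6 shows that none of them is consumed within $r$ rounds. They are disjoint, and each contains a live cluster of RAC. This gives the lower bound. ∎

## 5 Conclusion

On random dissimilarities, complete linkage builds a tree of nearly minimal height. RAC nevertheless pauses at each doubling of the cluster size to wait for a few late survivors. These pauses produce humps and add up to $(\kappa+o(1))\ln^2n$ rounds. A hump alone is therefore not evidence of structure in the data.

The leading term gives about 117 rounds at $n=2\cdot10^5$ and 149 at $n=10^6$. Sumengen et al. report 112 and 124 on SIFT data of these sizes. SIFT distances are not independent and we do not control lower-order terms, so this comparison is only suggestive. We leave open whether average linkage obeys the same law.

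# Supplementary material

## Proof of Theorem 3

Condition on a history in which the waves before $k$ satisfy (W1) and (W2). We show that wave $k$ fails with probability $O(1/m)$. These probabilities sum to $O(1/\ln\ln n)$.

An odd cluster that is not light is called *tiny* if $u\le0.7$, *heavy* if $1<u\le1.4$, and *medium* if $u>1.4$.

**Step 1: The start of the wave.** By (W1) at the end of wave $k-1$, or trivially if $k=0$, every starting size satisfies
$$0.6<(1-\varepsilon)\frac{L+\ln2}{1.6L}\le u\le7.\tag{6}$$
In particular there are at most $2m$ live clusters.

Merging two clusters of class $j$ gives a cluster of class $j+1$, and increases neither the total excess nor the total deficit. A merge of different classes in wave $j$ is an absorption or is sporadic, and adds $O(2^j)$ to these totals. Summing (W2) over $j<k$ shows that the total deficit is $O(2^k\sqrt mL)$ and the total excess is $O(2^km^{0.42})$. So the wave starts with $O(m^{0.42})$ tiny clusters, $O(m^{0.42}L^2)$ heavy clusters, and $O(\sqrt mL^3)$ light or medium clusters.

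A cluster created during the wave has size above $1.2$. If it is heavy, it contains a tiny cluster. If it is medium, it contains a tiny or light cluster. Each starting cluster lies in at most two later odd clusters. Hence the whole wave has
$$O(\sqrt mL^3)\text{ odd clusters, of which }O(m^{0.42}L^2)\text{ are tiny or heavy.}\tag{7}$$

A big starting cluster was created by an initial merge, or by a merge other than a pairing in one of the two preceding waves. There are $O(\sqrt mL^4)$ such merges. This proves the second assertion of (W1). In particular the number $N$ of live regular clusters starts at $(1+o(1))m$.

**Step 2: Concentration.** Stop the process at the first merge whose sizes have product at least 8. Until then all sizes lie in $(0.6,14]$, so Lemma 2 applies. It shows that the stop occurs during the wave with probability $O(m^2\cdot L\cdot m^{-3.2})=O(1/m)$.

Consider a family of live pairs specified by the history. The number of merges from this family is a unit Poisson process run at the family's integrated rate. There are at most $2m$ merges in the wave. Poisson tail bounds therefore give the following, except with probability $O(1/m)$.

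- For each of the $O(L^2)$ families used below, and every interval on which its integrated rate is $\mu$, the number of its merges is within $L\sqrt\mu+L^2$ of $\mu$.
- No cluster survives an integrated merge rate of $L^2$.

The rest of the proof is deterministic on these events.

We will use one consequence twice. Suppose that a set of clusters gains no members, and that each member merges with clusters outside the set at rate at least a constant $b$. Apply the first item on steps of length $1/L$. It shows that the set decays at exponential rate at least $b-o(1)$ while it has more than $m^{0.3}$ members.

**Step 3: Regular clusters.** The total rate of pairings is at most $(1+o(1))N^2p/2$, with asymptotic equality when $y\le1.45$ and $N$ is large. The total rate of absorptions is at most $(1+o(1))Nmp^2$. By (7), only $O(\sqrt mL^3)$ regular clusters are lost in other ways.

Integrating these upper bounds gives $O(m^{1-\varepsilon})$ pairings and absorptions with $y\ge1+\varepsilon$. It also gives $N\ge m/2$ at $t=L+1$.

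Put $\xi=Np$. From $t=L+1$ down to $y=\frac12+\frac\varepsilon2$, losses other than pairings are negligible on each step of length $1/L$. Such a step therefore changes $\xi$ by
$$\xi\,(1-\xi+o(1))/L.$$
So $\xi$ stays in $[\frac16,1+o(1)]$ on this range, and equals $1+o(1)$ once $y\le1-\frac\varepsilon2$. For smaller $y$, the same expression bounds the change from above whenever $\xi\ge\frac12$. Thus
$$Np\le1+o(1)\ \text{ throughout},\qquad Np=1+o(1)\ \text{ for }\tfrac12+\tfrac\varepsilon2\le y\le1-\tfrac\varepsilon2.\tag{8}$$

**Step 4: The lower bound on sizes.** For $t\ge1.6L-1$, the bound follows from (6).

Next let $L\le t<1.6L-1$, and suppose that a live cluster has size $u<(1-\varepsilon)/y$. Then $k\ge1$. This cluster, like every regular cluster, has a child of size at most $1.01$ in the units of wave $k-1$. By (W1) for that wave, the child was consumed at $t\ge1.96L$ in the present units. So all these clusters are old. On $[t,t+1]$, our cluster merged with regular clusters at rate $\Omega(me^{-ut})=\Omega(m^\varepsilon)$, contradicting Step 2.

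Since sizes only grow, the bound holds for all $y\ge\frac12$. Also $uy\ge0.39$ for every cluster throughout the wave.

A big cluster therefore merges with regular, odd and big clusters at rates $O(Np^2)$, $O(\sqrt mL^3m^{-0.77})$ and $O(mp^4)$ respectively. The total is at most $m^{-0.25}$. Apply Step 2 to the clusters created by pairings in each interval of length $1/L$ with $(\frac12+\varepsilon)L\le t\le L+1$. It shows that a $1-o(1)$ fraction of these pairings are clean. With (8), this proves the last assertion of (W3). It also gives $\Omega(m)$ clusters of size $2+O(L^{-2})$ that are created in $[L,L+1]$ and survive the wave.

Finally let $y<\frac12$, and suppose that a live cluster has size $u<(1-\varepsilon)/(2y)$. Then $u<1.3$, so the cluster is a singleton or has a child of size below $0.65$. It therefore existed at $y=1$ and is old. On $[t,t+1]$, it merged with the $\Omega(m)$ clusters just found at rate $\Omega(me^{-2ut})=\Omega(m^\varepsilon)$. This contradiction completes (W1).

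**Step 5: Absorptions.** By (8), pairings have total rate at most $(\frac12+o(1))e^t$. Absorptions have total rate at most $(1+o(1))me^{-t}$, which is $o(e^t)$ for $y\ge\frac12+\varepsilon$ and $O(e^t)$ for $t\ge L/2-O(1)$.

For $t\le L/2$, the clusters found in Step 4 absorb each regular cluster at rate $\Omega(mp^2)$. This exceeds 4 once $L/2-t$ exceeds an absolute constant. By Step 2,
$$N=O\bigl(\sqrt m\,e^{-3(L/2-t)}\bigr)\qquad\text{for }\tfrac12-\varepsilon\le y\le\tfrac12.$$
So absorptions have total rate $O(e^t)$ here too. By (W1), no regular cluster survives to $y=\frac12-\varepsilon$. This proves (W3), and shows that there are $O(\sqrt m)$ absorptions.

**Step 6: Sporadic merges.** By (W1), every live cluster has $uy\ge0.499$. So a cluster of size $u>1.4$ merges with regular, odd and big clusters at respective rates
$$O(p^{u-1}),\qquad O(L^3m^{1/2-0.499u}),\qquad O(mp^{2u}).\tag{9}$$
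Their sum is at most $m^{-0.11}$.

Tiny clusters exist only for $y>1$, where they have $uy\ge1-\varepsilon$. So a cluster of class $k$ merges with tiny clusters at total rate $O(m^{0.42-0.69})=O(m^{-0.27})$. These two bounds prove (W4).

Each of the following families contributes $O(m^{0.4})$ merges.

- Merges involving a medium cluster, by (7) and (9).
- Merges of two big clusters, whose total rate is $O(m^2p^4)$.
- Merges of a light and a big cluster at $y\ge0.6$. The rate per light cluster is $O(m^{1-1.2(1-\varepsilon)})$.
- Merges involving a light cluster at $y<0.6$. By (8), each light cluster merges with regular clusters at rate at least $\frac12$ for $0.6\le y\le0.9$. So only $O(\sqrt mL^3m^{-0.14})$ of them survive that range.

Every other sporadic merge involves a tiny or heavy cluster. By (7), there are at most $m^{0.44}$ sporadic merges in total.

**Step 7: New excess.** Consider a merge of different classes that creates a cluster with positive excess. Step 6 covers the merges that involve a medium cluster or two big clusters. Two cases remain.

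The first is a tiny cluster with a cluster of class $k$. The latter is odd, since a regular one would give a size in $(1.59,1.71)$, which has no excess. By (7) and the rate $O(m^{-0.27})$, there are $O(m^{0.4})$ such merges.

The second is a big cluster with a cluster of size at most $1.4$. Positive excess requires the sum of the sizes to be at most $2.8$ or more than $4$.

- If the sum is at most $2.8$, the smaller size is below $0.81$. Then $y>1$, and each such pair has rate $O(m^{-2(1-\varepsilon)})$.
- If the sum exceeds 4, the larger size exceeds $2.6$. By (9), such a cluster merges with regular and odd clusters at rate $O(m^{-0.63})$.

Both possibilities contribute $O(m^{0.4})$ merges. The total is at most $m^{0.42}$, as required.

**Step 8: Tight pairs.** In a tight pair within the wave, the parent consumes a cluster of size above $1.2$. So the parent is sporadic, or is an absorption by a big cluster created in $[t,1.03t]$. By the counts above, there are $O(e^{1.03t}+\sqrt mL^4)$ such big clusters. Each absorbs regular clusters at rate $O(Np^2)=O(p)$. The total rate is at most $m^{0.11}$, so the wave has at most $2m^{0.44}$ tight pairs. This completes (W2) and the induction. ∎
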